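# A Short Proof of the Optimal Regret Bound for the Position-based Bandit with Unknown Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the multiple-play bandit problem in which the click probability is the product of an unknown arm factor and an unknown slot factor. We give a short proof of the asymptotically optimal regret bound of the PMED-Hinge algorithm of Komiyama, Honda and Takeda. Its only probabilistic step is to check that one random variable has a finite mean. The rest is deterministic and bounds the regret on every sample path. The pseudo-code of PMED-Hinge leaves some ties unresolved, and we prove the bound under explicit rules for breaking them. An example shows that the bound is false if ties may be broken arbitrarily.

## 1 Introduction

A web page usually carries several advertisements, and an ad collects fewer clicks when it is shown lower on the page. The position-based model describes this by multiplying the attractiveness of the ad by a discount for the slot. Lagrée et al. [12] studied the resulting bandit problem with known discounts. Komiyama, Honda and Takeda [11] treated unknown discounts. They derived a regret lower bound in the manner of [13, 7] and proposed PMED-Hinge, a descendant of DMED [9], to match it.

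Their analysis builds on earlier work on partial monitoring [10] and takes sixteen lemmas. It splits the regret into four terms, estimates the failures of each test in the algorithm separately, and handles misidentification by a multiple integral for every subset of arm-slot pairs. The leading constant comes from Hogan's theory of point-to-set maps [8]. We know of no other proof for this algorithm.

Optimal algorithms are also known for general structured bandits. The analysis of OSSB [4] combines a concentration inequality for sums of divergences, a second deviation lemma, and a continuity lemma. It reaches the optimal constant as two tuning parameters tend to zero. Other designs appear in [5, 6, 15]. These results concern different algorithms and give no bound for PMED-Hinge.

The contributions of this paper are the following. First, we replace all the deviation estimates by a single integrable random variable, and we treat all the ways in which the algorithm can be misled by a single count (Section 5). Second, we obtain a pathwise bound, from which the bound in expectation follows at once. Finally, we show that the order in which the algorithm scans its permutation matrices affects the leading constant, and we give an order that attains the optimum (Sections 4.2 and 5). The only outside results used are Pinsker's inequality and Birkhoff's theorem.

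Several ingredients are borrowed. The summable factor $e^{-\gamma\sqrt n}$ produced by the hinge is the idea of [10, 11]. So is the observation that a wrong leader turns the true parameter into a constraint of the exploration program. Our Lemma 9 adapts Lemma 22 of [11], and Lemma 10 follows the usual proof of Berge's maximum theorem [2]. The moment bound in Lemma 7 is standard in the method of types and in PAC-Bayesian theory (see [14]). Arguing deterministically after a last time of bad estimation is classical (see, e.g., [1]).

## 2 Problem Setup

There are $K$ arms and $L<K$ slots. A *pair* is an element $p=(i,l)$ of $P=[K]\times[L]$. A *parameter* is $\nu=(\theta,\kappa)$ with $\theta\in(0,1)^K$ and $1=\kappa_1>\dots>\kappa_L>0$, and we write $\nu_{i,l}=\theta_i\kappa_l$. The true parameter, or *truth*, is $\nu^*=(\theta^*,\kappa^*)$, with means $\mu^*_p=\nu^*_p$. For the analysis we label the arms so that $\theta_1^*>\dots>\theta_K^*$.

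An *allocation* $v=(v_1,\dots,v_L)$ is a list of distinct arms, identified with the set of pairs $\{(v_l,l)\}$. Let $B$ be the number of allocations. In each round the learner draws an allocation and observes an independent $\mathrm{Ber}(\mu_p^*)$ reward for each of its pairs.

Let $X_v(t)$ and $N_p(t)=\sum_{v\ni p}X_v(t)$ count the draws of $v$ and of $p$ before round $t$. Let $\hat\mu_p^n$ be the mean of the first $n$ terms of the i.i.d. reward sequence of $p$, and let $\hat\mu_p(t)=\hat\mu_p^{N_p(t)}$. The best allocation is $v^*=(1,\dots,L)$. With $\Delta_{i,l}=\mu^*_{l,l}-\mu^*_{i,l}$ and $\Delta(v)=\sum_{p\in v}\Delta_p$, the regret is
$$\mathrm{Reg}(T)=\sum_{v\ne v^*}\Delta(v)X_v(T+1).$$

## 3 Regret Lower Bound

Let $d$ be the Bernoulli KL divergence. Let $\Theta_v$ be the set of parameters with $\theta_{v_1}>\dots>\theta_{v_L}>\theta_i$ for every arm $i$ not listed in $v$. An *alternative* is a parameter $\nu\notin\Theta_{v^*}$ with $\nu_p=\mu_p^*$ for all $p\in v^*$. Let $\mathcal Q$ be the set of nonnegative $K\times K$ matrices whose row and column sums are all equal. Sums over $p$ always range within $P$. Define $C^*$ as the value of the program
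$$\min_{q\in\mathcal Q}\ \sum_{p}\Delta_pq_p\quad\text{subject to}\quad\sum_{p\notin v^*}q_p\,d(\mu_p^*,\nu_p)\ge1\ \text{ for every alternative }\nu. \tag{1}$$

The following result explains the role of $C^*$. We do not use it.

**Theorem 1.** ([11, Theorem 2]) *An algorithm whose expected regret is $o(T^a)$ for every $a>0$ on every instance has $\mathbb E[\mathrm{Reg}(T)]\ge C^*\log T-o(\log T)$.*

The upper bound of [11] assumes that (1) has a unique solution on $P$. Adding a multiple of the identity matrix preserves optimality, so uniqueness can only refer to the entries outside $v^*$. We assume exactly this.

**Assumption U.** Program (1) has an optimal solution $q^*$, and every optimal solution agrees with $q^*$ on $P\setminus v^*$.

## 4 Algorithm

### 4.1 PMED-Hinge Algorithm

Fix $\alpha,\beta,\gamma>0$, let $f(n)=\gamma/\sqrt n$, and put
$$h_p(t,\nu)=\big(d(\hat\mu_p(t),\nu_p)-f(N_p(t))\big)_+,$$
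with $h_p=0$ if $N_p(t)=0$. We say that $\nu$ *fits* $p$ in round $t$ if $h_p(t,\nu)=0$. The $K$ *cyclic* allocations are $(m,m+1,\dots,m+L-1)$, with arms taken modulo $K$. Together they cover $P$.

The algorithm keeps a current set $L_C$ of allocations, initially the cyclic ones, and a next set $L_N$, initially empty. To *insert* an allocation is to add it to $L_N$. Round $t$ runs as follows, with the line numbers of [11, Algorithm 1].

- **Line 5.** For each pair with $N_p(t)<\alpha\sqrt{\log t}$, insert the cyclic allocation containing it.
- **Line 7.** Let the *estimate* $\hat\nu=(\hat\theta,\hat\kappa)$ minimize $\sum_pN_p(t)h_p(t,\nu)$. The *leader* $\hat v$ lists the top $L$ arms of $\hat\theta$ in order.
- **Lines 9–10 (the tests).** Insert all cyclic allocations if two entries of $\hat\theta$, or two entries of $\hat\kappa$, differ by less than $\beta/\log\log t$, or if $\hat\nu$ fails to fit some pair.
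- **Line 12.** Call a parameter $\nu\notin\Theta_{\hat v}$ a *competitor* if it fits every pair of $\hat v$. With $\hat\Delta_{i,l}=\hat\nu_{\hat v_l,l}-\hat\nu_{i,l}$, let $q(t)$ solve
$$\min_{q\in\mathcal Q}\ \sum_p\hat\Delta_pq_p\quad\text{subject to}\quad\sum_{p\notin\hat v}q_ph_p(t,\nu)\ge1\ \text{ for every competitor }\nu. \tag{2}$$
- **Lines 13–14.** Write $q(t)\log t=\sum_\pi c_\pi^{\rm req}e_\pi$ by repeatedly choosing a permutation matrix $e_\pi$ within the support of the remainder and subtracting its largest possible multiple. The first $L$ columns of $e_\pi$ define an allocation $v(\pi)$.
- **Lines 15–20.** Set $r_p=N_p(t)$ and scan these matrices. For each, subtract $c_\pi^{\rm aff}=\min(c_\pi^{\rm req},\min_{p\in v(\pi)}r_p)$ from $r_p$ for all $p\in v(\pi)$. The matrix is *paid in full* if $c^{\rm aff}_\pi=c^{\rm req}_\pi$. If it is not, insert $v(\pi)$, unless $L_N$ already covers all its pairs.
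- **Lines 21–23.** Draw one allocation of $L_C$ and remove it. Insert $\hat v$. If $L_C$ is empty, move the contents of $L_N$ to $L_C$, which begins a new *loop*.

If the minimum in Line 7 is not attained, any parameter may be used. If (2) has no solution, Lines 13–20 are skipped. Any convention for $\beta/\log\log t$ at $t\le2$ will do.

Define the *weights* $c_v(t)$ by $c_v(t)\log t=\sum_{\pi:v(\pi)=v}c_\pi^{\rm req}$, so that $q_p(t)=\sum_{v\ni p}c_v(t)$.

### 4.2 Tie-breaking Rules

The pseudo-code does not say which solution of (2) to take, which permutation matrices to extract, or in which order to scan them. We fix these choices and change nothing else.

**Rule 1 (Lines 12–14).** Take any solution of (2) and keep its entries on $P\setminus\hat v$. Choose the common row and column sum $S$ as small as possible, which determines the entries on $\hat v$. Spread what remains of each row evenly over the columns $l>L$. Always extract the lexicographically first available permutation.

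This completion is again a solution. For instance, if $\hat v=v^*$, then
$$S=\max\Big(\max_{l\le L}\sum_{i\ne l}q_{i,l},\ \max_{i>L}\sum_{l\le L}q_{i,l}\Big).$$
What remains of a row $i\le L$ does not depend on $S$, so it stays nonnegative. The extraction amounts to going once through all permutations and subtracting from each its smallest remaining entry, possibly zero. Only linear operations, maxima and minima occur. Hence:

**(R1)** *For a given leader, the weights are a fixed continuous function of $(q_p(t))_{p\in P\setminus\hat v}$.*

**Rule 2 (Line 16).** Scan first the matrices whose allocation $v$ satisfies $X_v(t)\ge c_v(t)\log t$.

At any pair $p$, these matrices together require at most $\sum_{v\ni p}X_v(t)=N_p(t)$, so all of them are paid in full. Hence:

**(R2)** *The scan inserts $v$ only if $X_v(t)<c_v(t)\log t$.*

## 5 Analysis

Our main result is Theorem 6 of [11], together with a pathwise strengthening. Its proof is in Appendix B.

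**Theorem 2.** (Asymptotic optimality of PMED-Hinge) *Let Assumption U hold and let $\alpha,\beta,\gamma>0$ be arbitrary. Break ties by Rules 1 and 2, or in any other way that satisfies (R1) and (R2). There is a random variable $W$ with $\mathbb E[W]<\infty$ such that, for every $\epsilon>0$ and some constant $A_\epsilon$,*
$$\mathrm{Reg}(T)\le(C^*+\epsilon)\log T+A_\epsilon W\qquad\text{for all }T\ge1.$$
*In particular, $\mathbb E[\mathrm{Reg}(T)]\le C^*\log T+o(\log T)$.*

The proof rests on one dichotomy. A pair that the truth fails to fit has been drawn at most $W^{1/4}$ times, so such a pair can be waiting in $L_N$ in only $O(W)$ rounds. In every other late round, no test fires and the leader is correct.

Some restriction on the ties is unavoidable, as the next result shows. Its proof is in Appendix G and is not needed for Theorem 2.

**Proposition 3.** (The scanning order matters) *Let $K=4$, $L=3$, $\theta^*=\eta\,(8,4,2,1)$ and $\kappa^*=(1,\frac12,\frac14)$. For all small $\eta>0$, Assumption U holds and $C^*>0$. If PMED-Hinge follows Rule 1 but scans the matrices in the order of extraction, then $\liminf_T\mathbb E[\mathrm{Reg}(T)]/\log T\ge3C^*$.*

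The step of [11] affected by this is the proof of Lemma 11. It treats every pair inserted by the scan as being below its own target, although an allocation may be inserted on account of another of its pairs. Property (R2) lets us count allocations instead.

## 6 Conclusion

The optimal regret bound of PMED-Hinge follows from one moment computation, a counting argument, and two deterministic properties of the exploration program. The same proof gives $\limsup_T\mathrm{Reg}(T)/\log T\le C^*$ almost surely. The hinge is what makes $W$ integrable, so the argument does not settle the conjecture of [11] that PMED is optimal without it.

## A Facts

**Fact 4.** (Pinsker's inequality) The function $d:[0,1]^2\to[0,\infty]$ is lower semicontinuous, and $d(x,y)\ge2(x-y)^2$.

**Fact 5.** (Birkhoff's theorem [3]) The elements of $\mathcal Q$ are the nonnegative combinations of permutation matrices.

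Thus (1) and (2) can be read as programs over weights $c_v\ge0$, with $q_p=\sum_{v\ni p}c_v$. Their costs are $\sum_vc_v\Delta(v)$ and $\sum_vc_v\hat\Delta(v)$, where $\hat\Delta(v)=\sum_{p\in v}\hat\Delta_p$. The weight of $v^*$ in (1), and of $\hat v$ in (2), affects neither the cost nor the constraints.

**Fact 6.** (Gap of an allocation) Let $\nu\in\Theta_w$, $v\ne w$ and $\kappa_{L+1}=0$. Summation by parts gives
$$\sum_{l\le L}\kappa_l(\theta_{w_l}-\theta_{v_l})=\sum_{l\le L}(\kappa_l-\kappa_{l+1})\sum_{m\le l}(\theta_{w_m}-\theta_{v_m})\ge\min_{l\le L}(\kappa_l-\kappa_{l+1})\min_{i\ne j}|\theta_i-\theta_j|.$$
For the inequality, note that every inner sum is nonnegative, and keep the first $l$ with $v_l\neq w_l$. In particular, $\Delta(v)>0$ for $v\ne v^*$.

## B Main Regret Bound: Proof of Theorem 2

Define
$$W=\prod_{p\in P}\Big(1+\sum_{n\ge1}n^4\exp\big(n\,d(\hat\mu_p^n,\mu_p^*)-\gamma\sqrt n\big)\Big).$$
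A pair is *queued* in round $t$ if it belongs to an allocation in $L_N$ just after the leader has been inserted. The phrase "for large $t$" always refers to a threshold that does not depend on the sample path. We use four lemmas, proved in Appendices C–F. None of them depends on the tie-breaking.

**Lemma 7.** (Deviations) *We have $\mathbb E[W]<\infty$. In every round, $\sum_pN_p(t)h_p(t,\nu^*)\le\log W$, and $N_p(t)^4\le W$ for each pair $p$ that the truth fails to fit.*

**Lemma 8.** (The queue)

*(a) If $N_p(t)<q_p(t)\log t$, then $p$ is queued in round $t$.*

*(b) For each $p$ and $n$, there are at most $2B$ rounds in which $p$ is queued and $N_p(t)=n$.*

*(c) For large $t$, every pair has $N_p(t)\ge\frac\alpha2\sqrt{\log t}$.*

**Lemma 9.** (Crude bound) *For large $t$, if no test fires, then (2) has a solution. If in addition the truth fits every pair of $\hat v$, then $c_v(t)\le\log t$ for all $v\ne\hat v$.*

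**Lemma 10.** (Stability) *Let $\delta>0$. For large $t$, if the truth fits every pair, then no test fires, $\hat v=v^*$, and $|q_p(t)-q_p^*|\le\delta$ on $P\setminus v^*$.*

*Proof of Theorem 2.* Let $c^*$ be the weights that (R1) assigns to $q^*$, so that $\sum_vc_v^*\Delta(v)=C^*$. Fix $\epsilon>0$. By (R1), choose $\delta$ so that the conclusion of Lemma 10 implies $c_v(t)\le c_v^*+\epsilon$ for all $v$. Let $t_0$ exceed the thresholds in Lemmas 8–10.

Call round $t$ *regular* if $t>\max(t_0,W)$ and the truth fits every queued pair. A pair that the truth fails to fit has $1\le N_p(t)\le W$. By Lemma 8(b), the number of irregular rounds is therefore at most
$$M=t_0+W+2BKL\,W.$$

*No test fires in a regular round.* If one did, every pair would be queued. The truth would then fit every pair, and Lemma 10 would say that no test fires. In particular, $q(t)$ exists by Lemma 9.

*The leader is correct in a regular round.* The pairs of $\hat v$ are queued, so the truth fits them. If $\hat v\ne v^*$, the truth is thus a competitor. Every pair with $h_p(t,\nu^*)>0$ is unqueued, so it has $q_p(t)\log t\le N_p(t)$ by Lemma 8(a). The constraint of (2) now gives
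$$\log t\le\sum_{p\notin\hat v}q_p(t)\log t\cdot h_p(t,\nu^*)\le\sum_pN_p(t)h_p(t,\nu^*)\le\log W,$$
which contradicts $t>W$.

*The targets are small in a regular round.* Let $v\ne v^*$. If the truth fits every pair, then $c_v(t)\le c^*_v+\epsilon$. If it fails to fit some pair $p$, then Lemmas 9, 8(c) and 7, in this order, give
$$c_v(t)\log t\le(\log t)^2\le(2/\alpha)^4N_p(t)^4\le(2/\alpha)^4W.$$

*Counting the draws.* In a regular round $t\le T$, an allocation $v\ne v^*$ can be inserted only by Line 5 or by the scan. In the first case $X_v(t)<\alpha\sqrt{\log t}$, and in the second case (R2) applies. Either way,
$$X_v(t)\le b_v:=\alpha\sqrt{\log T}+(c_v^*+\epsilon)\log T+(2/\alpha)^4W.$$
At the last such insertion, at most two copies of $v$ are pending, one in $L_C$ and one in $L_N$. Any further draw up to round $T$ comes from an insertion in an irregular round. Hence
$$X_v(T+1)\le b_v+2+M.$$
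This also holds if $v$ is never inserted in a regular round.

Multiply by $\Delta(v)\le L$ and sum over $v\ne v^*$. Since $\alpha\sqrt{\log T}\le\epsilon\log T+\alpha^2/\epsilon$ and $W\ge1$, we obtain
$$\mathrm{Reg}(T)\le(C^*+2BL\epsilon)\log T+A\,W$$
for a constant $A$ that depends on $\epsilon$ but not on $T$. Rescaling $\epsilon$ proves the first claim. For the second, take expectations, divide by $\log T$, and let $T\to\infty$ and then $\epsilon\to0$. $\square$

## C Proof of Lemma 7

The powers of $\mu^*_p$ cancel in the expectation
$$\mathbb E\,e^{n\,d(\hat\mu_p^n,\mu_p^*)}=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le n+1,$$
where each summand is a binomial probability. The reward sequences of different pairs are independent, so
$$\mathbb E[W]\le\Big(1+\sum_{n\ge1}n^4(n+1)e^{-\gamma\sqrt n}\Big)^{KL}<\infty.$$
Every factor of $W$ is at least $1$. If $h_p(t,\nu^*)>0$, the term $n=N_p(t)$ shows that the factor of $p$ is at least $N_p(t)^4e^{N_p(t)h_p(t,\nu^*)}$. Both remaining claims follow. $\square$

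## D Proof of Lemma 8

(a) The matrices through $p$ require $q_p(t)\log t>N_p(t)$ in total, and $r_p$ never becomes negative. So one of them is not paid in full. Its allocation is either inserted or already covered by $L_N$.

(b) A queued pair is drawn during the next loop. The rounds in question thus lie in two consecutive loops, each of length at most $B$.

(c) Suppose that $N_p(t)<\alpha\sqrt{\log(t/2)}$. Then Line 5 queues $p$ in every round of $[t/2,t]$. By (b),
$$t/2\le2B(N_p(t)+1)\le2B(\alpha\sqrt{\log t}+1),$$
which is false for large $t$. Finally, $\sqrt{\log(t/2)}\ge\frac12\sqrt{\log t}$ for $t\ge3$. $\square$

## E Proof of Lemma 9

Write $g=\beta/\log\log t$. By Lemma 8(c), $f(N_p(t))=O((\log t)^{-1/4})$. With Pinsker's inequality, this gives for large $t$ and all $p$
$$f(N_p(t))\le g^2/16,\qquad\text{and}\qquad|\hat\mu_p(t)-\nu_p|\le g/4\ \text{ whenever }\nu\text{ fits }p. \tag{3}$$

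Suppose that no test fires, and let $\nu$ be a competitor. There are arms $i,j$ with $\hat\theta_i\ge\hat\theta_j+g$ and $\theta_i\le\theta_j$. Hence $|\nu_p-\hat\nu_p|\ge g/2$ for $p=(i,1)$ or $p=(j,1)$. Since $\hat\nu$ fits $p$, we get $|\nu_p-\hat\mu_p(t)|\ge g/4$, and so
$$h_p(t,\nu)\ge g^2/8-g^2/16=g^2/16.$$
This pair is outside $\hat v$, because $\nu$ fits the pairs of $\hat v$. The constant matrix with entries $16/g^2$ is therefore feasible, and it costs at most $16KL/g^2$. The feasible weights form a closed set, and $\hat\Delta(v)>0$ for $v\ne\hat v$ by Fact 6, so the minimum is attained.

If the truth fits $(\hat v_L,L)$, then (3) gives
$$\hat\kappa_L\ge\hat\nu_{\hat v_L,L}\ge\mu^*_{K,L}-g/2\ge g$$
for large $t$. Fact 6 then yields $\hat\Delta(v)\ge g^2$ for $v\neq\hat v$. Hence $c_v(t)\le16KL/g^4\le\log t$ for large $t$. $\square$

## F Proof of Lemma 10

If the truth fits every pair, the minimum in Line 7 is zero, so $\hat\nu$ fits every pair too. By (3), both $\hat\mu_p(t)$ and $\hat\nu_p$ lie within $g/2$ of $\mu_p^*$, where $g\to0$. Since $\hat\theta_i=\hat\nu_{i,1}$ and $\hat\kappa_l=\hat\nu_{1,l}/\hat\nu_{1,1}$, the estimate converges uniformly to the truth. For large $t$, therefore, no test fires, $\hat v=v^*$, and $q(t)$ exists by Lemma 9.

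Suppose the last claim fails. Then there are rounds $t_k\to\infty$, possibly on different sample paths, in which the truth fits every pair and $\max_{p\notin v^*}|q_p(t_k)-q_p^*|>\delta$.

*Step 1. For each $s>0$, the matrix $(q^*_{i,l}+s)$ is feasible in round $t_k$ for all large $k$.*

Otherwise, along a subsequence, competitors that violate the constraint converge to some $\nu=(\theta,\kappa)\in[0,1]^{K+L}$. By (3), $\nu_p=\mu_p^*$ on $v^*$. By (3) and lower semicontinuity,
$$\sum_{p\notin v^*}(q_p^*+s)\,d(\mu_p^*,\nu_p)\le1. \tag{4}$$
In particular, every $\nu_p$ lies in $(0,1)$. The strict inequalities on $\theta$ that define $\Theta_{v^*}$ still fail in the limit. So $\nu$ is an alternative, except that $\kappa$ may have ties.

To remove the ties, let $0<\tau<1$ and put
$$\theta_i^{(\tau)}=\theta_i^{1-\tau}(\theta_1^*)^\tau,\qquad\kappa_l^{(\tau)}=\kappa_l^{1-\tau}(\mu^*_{l,l}/\theta_1^*)^\tau.$$
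This preserves the order relations among the $\theta_i$, the value $\kappa_1=1$, and the products $\theta_l\kappa_l=\mu^*_{l,l}$. It makes $\kappa^{(\tau)}$ strictly decreasing, so $(\theta^{(\tau)},\kappa^{(\tau)})$ is an alternative. Applying the constraint of (1) and letting $\tau\to0$ gives $\sum_{p\notin v^*}q_p^*\,d(\mu_p^*,\nu_p)\ge1$. Since $s>0$, this contradicts (4).

*Step 2. A subsequence of $q(t_k)$ converges to $q^*$ on $P\setminus v^*$.*

Since $\hat\Delta\to\Delta$ and $s$ is arbitrary, Step 1 shows that the optimal costs in the rounds $t_k$ have upper limit at most $C^*$. As $\Delta(v)>0$ for $v\ne v^*$, the weights $(c_v(t_k))_{v\ne v^*}$ are bounded. Along a subsequence they converge to weights $c$ of cost at most $C^*$.

Every alternative agrees with the truth on $v^*$, so it is a competitor in every round $t_k$. Passing to the limit in its constraint shows that $c$ is feasible for (1), and hence optimal. By Assumption U, $q_p(t_k)\to q_p^*$ on $P\setminus v^*$ along the subsequence. This contradicts the choice of the $t_k$. $\square$

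## G Case in which the Order of Extraction Fails: Proof of Proposition 3

*Solving the program.* For $a=1,2,3$, let $\nu^a$ be the alternative obtained by doubling $\theta_i^*$ for $i>a$ and halving $\kappa_l^*$ for $l>a$. Put $D^a_p=d(\mu_p^*,\nu_p^a)$, and set $D^a_{i,4}=\Delta_{i,4}=0$. Define
$$m_a=\frac1{D^a_{a+1,a}+D^a_{a,a+1}},\qquad y_a=m_a(\Delta_{a+1,a}+\Delta_{a,a+1}),$$
$$\sigma_{i,l}=\Delta_{i,l}-\sum_ay_aD^a_{i,l}-u_i+u_l,$$
where $u_1=0$ and the other $u_i$ are chosen so that $\sigma_{a+1,a}=0$. Then also $\sigma_{a,a+1}=0$ and $\sigma_{i,i}=0$.

Let $b=\log2$. As $\eta\to0$, we have $d(\eta x,2\eta x)/\eta\to(1-b)x$ and $d(\eta x,\eta x/2)/\eta\to(b-\frac12)x$. Substituting gives
$$\eta m\to\Big(\frac12,\,2,\,\frac4{1-b}\Big),\qquad y\to\Big(1,\,1,\,\frac1{1-b}\Big),\qquad\frac u\eta\to(0,4b,5b,5b),$$
$$\frac\sigma\eta\to\begin{pmatrix}0&0&\frac12+b&5b\\0&0&0&b\\2-b&0&0&0\\4-3b&\frac{1-b}2&0&0\end{pmatrix}.$$
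For small $\eta$, all $y_a$ are thus positive, and so is $\sigma_{i,l}$ whenever $|i-l|>1$.

The $u$-terms cancel when summed against a matrix of $\mathcal Q$. Every feasible $q$ therefore has cost
$$\sum_ay_a\langle q,D^a\rangle+\langle q,\sigma\rangle\ge y_1+y_2+y_3.$$
Equality holds exactly when $q$ is tridiagonal and every $\langle q,D^a\rangle$ equals $1$. A tridiagonal matrix in $\mathcal Q$ is symmetric, so this means $q_{a+1,a}=q_{a,a+1}=m_a$.

Such a matrix is feasible. Indeed, any alternative $\nu$ has $\theta_{a+1}\ge\theta_a$ for some $a$. Then $\nu_{a+1,a}\ge2\mu^*_{a+1,a}$, and also $\nu_{a,a+1}\le\mu^*_{a,a+1}/2$ if $a\le2$. These pairs alone contribute at least $1$ to the constraint. Hence Assumption U holds, and $C^*=y_1+y_2+y_3\to2+1/(1-b)$.

*Running the algorithm.* By Lemmas 7 and 8(c), almost surely the truth fits every pair from some round on. By Lemma 10, eventually no test fires and the leader is $v^*$. Moreover, $q(t)$ converges to the completion of $q^*$ given by Rule 1. That completion has $S=m_2+m_3$, so $q_{2,2}(t)\to m_3-m_1$.

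The argument for Lemma 8(c), with part (a) in place of Line 5, gives
$$N_{4,3}(t)\ge(m_3-o(1))\log t.$$
The pairs $(1,1)$ and $(2,2)$ are eventually queued in every round, so their counts grow linearly by Lemma 8(b).

Consider the allocation $w=(1,2,4)$. Only the identity matrix can precede it in the scan. When its turn comes, $r_{4,3}=N_{4,3}(t)$, and $r_{1,1}$ and $r_{2,2}$ are of order $t$. Its requirement is at most
$$q_{2,2}(t)\log t=(m_3-m_1+o(1))\log t,$$
so it is eventually always paid in full. Since $w$ is not cyclic, it is drawn only finitely often.

Every other allocation containing $(4,3)$ has regret at least $\Delta((1,3,4))=5\eta/4$. Hence, almost surely,
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\frac{5\eta m_3}4.$$
As $\eta\to0$, the right side tends to $5/(1-b)>16.2$, while $3C^*$ tends to $6+3/(1-b)<15.8$. Fatou's lemma completes the proof. $\square$
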